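# Weak and Almost Sure Limit Laws for Classically Normalized Maxima of Arbitrary Stationary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n$ be the partial maximum of a strictly stationary sequence, let $F$ be a continuous distribution function, and put $Y_n=n(1-F(M_n))$. No mixing condition is imposed. We show that a law on $[0,\infty]$ is the weak limit of $Y_n$ for some stationary sequence if and only if it has on $(0,\infty)$ a density of the form

$$\frac1\tau\int \min(\tau,\,l,\,r,\,l+r-\tau)_+\,\nu(dl,dr)$$

for some measure $\nu$. If $F$ is required to be the marginal distribution, the only further conditions are that there is no atom at $0$ and that $\nu$ has mass at most $1$. Along almost every path, all limit points of the logarithmic empirical laws of $Y_n$ have the displayed form, also for a class of heavier regular weights. For ergodic sequences we determine all possible pairs of a weak limit and an almost sure set of limit points. As a consequence, every stationary sequence with continuous marginal $F$ satisfies $\limsup P(M_n\le u_n)\ge 0.0860\ldots$ whenever $n(1-F(u_n))\to1$, and the constant is sharp.

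**AMS Classification.** Primary 60G70; Secondary 60F15, 60G10.

**Keywords**: Almost sure limit theorem; Extremal types; Order statistics; Stationary sequence.

## 1 Introduction

The almost sure (a.s.) central limit theorem of Brosamler (1988) and Schatte (1988) was carried over to maxima by Fahrner and Stadtmüller (1998) and Cheng et al. (1998). Write $M_n=\max_{i\le n}X_i$. Suppose that the $X_i$ are i.i.d. with distribution function $F$ and that

$$F^n(a_nx+b_n)\to G(x) \tag{1.1}$$

for a nondegenerate $G$. Then, with $d_n=1/n$ and $D_N=\sum_{n\le N}d_n$,

$$\frac1{D_N}\sum_{n=1}^N d_n\mathbb I\{M_n\le a_nx+b_n\}\to G(x)\quad a.s. \tag{1.2}$$

Berkes and Csáki (2001) placed this in a general theory for independent variables, and Hörmann (2007) studied heavier weights. Peng et al. (2008) proved a weighted version of (1.2) for the $k$ largest order statistics jointly.

The standard results for stationary sequences assume weak dependence. If $F$ is the marginal distribution and $n(1-F(u_n(\tau)))\to\tau$, the mixing conditions of Loynes (1965) and Leadbetter (1983) leave only the limits

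$$P(M_n\le u_n(\tau))\to e^{-\theta\tau},\qquad 0\le\theta\le1, \tag{1.3}$$

where $\theta$ is the extremal index. Almost sure versions, such as that of Csáki and Gonchigdanzan (2002), usually need a rate of decorrelation as well.

Under long range dependence other limits appear, see Samorodnitsky and Wang (2019). Two general results are known. O'Brien et al. (1990) showed that the limits of the whole rescaled process of maxima are the stationary self-similar random sup measures. Kupsa and Lacroix (2005) showed that, along freely chosen sequences of rare events, the limit distribution functions of normalized hitting times are exactly the concave ones bounded by $\tau$. We are not aware of an explicit description of the limit laws of the maximum itself. This paper gives one, for both weak and a.s. convergence. Concavity turns out not to be sufficient, because the events $\{X_i>u\}$ are nested and the limit runs through all $n$.

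Throughout, $(X_n)$ is strictly stationary, $F$ is a continuous distribution function, and

$$Y_n=n(1-F(M_n)),\qquad \Lambda_N=\frac1{D_N}\sum_{n=1}^Nd_n\delta_{Y_n}.$$

Convergence of laws means weak convergence on the compact space $[0,\infty]$. Under (1.1), studying $Y_n$ amounts to studying $(M_n-b_n)/a_n$. The main case is that $F$ is the marginal distribution, but we assume this only where stated. Other choices of $F$ cover the normalizations used under long memory. Some restriction on the normalization is needed, since $X_n\equiv X_1$, $a_n=1$, $b_n=0$ gives any limit at all.

We call the weights *admissible* if

$$d_n\sim\frac{\omega(\log n)}n,\qquad 0\le\frac{\omega'(t)}{\omega(t)}=O(t^{-\rho})\quad(t\to\infty) \tag{1.4}$$

for some $0<\rho<1$ and some positive nondecreasing $C^1$ function $\omega$ on $[0,\infty)$. This includes $d_n=1/n$ and the three families of examples in Peng et al. (2008), such as $D_n=\exp((\log n)^\kappa)$ with $0<\kappa<1$.

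The limit laws are built from trapezoids. For $l,r>0$ let

$$T_{l,r}(\tau)=\min(\tau,l,r,l+r-\tau)_+=(\mathbb I_{[0,l]}*\mathbb I_{[0,r]})(\tau),\qquad Q_{l,r}(d\tau)=T_{l,r}(\tau)\frac{d\tau}\tau .$$

The mass of $Q_{l,r}$ is

$$\eta(l,r)=\int_0^l\!\!\int_0^r\frac{dy\,dx}{x+y}=(l+r)\log(l+r)-l\log l-r\log r\ \ge\ (l\wedge r)\log4. \tag{1.5}$$

Let $\mathcal C$ be the set of probability measures $\mu$ on $[0,\infty]$ whose restriction to $(0,\infty)$ has a density

$$p(\tau)=\frac1\tau\int T_{l,r}(\tau)\,\nu(dl,dr) \tag{1.6}$$

for some measure $\nu$ on $(0,\infty)^2$. Then $\int\eta\,d\nu\le1$, and $p$ is nonincreasing. By (1.5) and dominated convergence, $p$ is continuous. Put

$$\theta(\mu)=\sup_{\tau>0}\frac{\mu([0,\tau])}\tau=\lim_{\tau\downarrow0}\frac{\mu([0,\tau])}\tau,\qquad \mathcal C_m=\{\mu\in\mathcal C:\theta(\mu)\le m\}.$$

Thus $\theta(\mu)$ is the mass of $\nu$ if $\mu(\{0\})=0$, and is infinite otherwise. The limit (1.3) corresponds to $\nu(dl,dr)=\theta^3e^{-\theta(l+r)}dl\,dr$, so $\theta(\mu)$ extends the extremal index.

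The proofs adapt several earlier ideas. Shen (2018) described a local maximum by its distances to larger values on either side, and so obtained a mixture representation for the *location* of the supremum of a self-similar process with stationary increments. That averaging over scales produces spatial invariance at almost every point is a principle of Mörters and Preiss (1998) and Hochman (2010) in fractal geometry. Our examples use the interval splitting of Kakutani (1976), which for $l=r$ is close to the lattice processes of O'Brien and Vervaat (1985).

## 2 Main Results

The first theorem lists all limit laws. Here *mixing* is meant in the sense of ergodic theory. It implies ergodicity, but not the conditions behind (1.3).

**Theorem 1.** *Let $F$ be continuous and let $\mu$ be a probability measure on $[0,\infty]$. The following are equivalent.*

(i) *$\mu\in\mathcal C$.*

(ii) *The law of $Y_n$ converges to $\mu$ for some stationary sequence.*

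(iii) *$\Lambda_N\to\mu$ a.s. for some stationary sequence and some admissible weights.*

(iv) *For some mixing stationary sequence, the law of $Y_n$ converges to $\mu$, and $\Lambda_N\to\mu$ a.s. for each choice of admissible weights.*

*If the sequences are required to have marginal distribution $F$, the same equivalence holds with $\mathcal C_1$ in place of $\mathcal C$.*

The class $\mathcal C$ also governs individual paths when no limit exists.

**Theorem 2.** *For every stationary sequence, continuous $F$ and admissible weights, almost surely every limit point of $(\Lambda_N)$ belongs to $\mathcal C$.*

The next theorem says exactly what weak convergence implies about the paths of an ergodic sequence.

**Theorem 3.** *Fix a continuous $F$ and admissible weights. For an ergodic stationary sequence, the set $\mathcal K$ of limit points of $(\Lambda_N)$ is a.s. nonrandom. A pair $(\mu,\mathcal K)$ arises as the weak limit of $Y_n$ and the limit set of $(\Lambda_N)$ for some ergodic stationary sequence if and only if*

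$$\mathcal K\text{ is a closed connected subset of }\mathcal C\quad\text{and}\quad\mu\in\overline{\operatorname{conv}}\,\mathcal K. \tag{2.1}$$

*The sequence can then be chosen mixing. It can in addition be given marginal distribution $F$ if and only if $\theta(\mu)\le1$.*

Theorem 2 rests on a substitute for the theorem of Peng et al. (2008) that needs no independence. Let $M^{(j)}_{x,x+n}$ be the $j$th largest of $X_{x+1},\dots,X_{x+n}$, taken to be $-\infty$ if $j>n$. For arbitrary levels $u_{n,j}$ put

$$g_n(x)=\mathbb I\{M^{(1)}_{x,x+n}\le u_{n,1},\ \cdots,\ M^{(k)}_{x,x+n}\le u_{n,k}\}.$$

**Theorem 4.** *For every stationary sequence, fixed $k$, admissible weights and integers $0\le s_n=O(n)$,*

$$\frac1{D_N}\sum_{n=1}^Nd_n\big(g_n(s_n)-g_n(0)\big)\to0\quad a.s.$$

We do not classify the joint limit laws for $k\ge2$. For the maximum, Theorem 1 takes the following form under affine normalization.

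**Corollary 1.** *Let $F$ be continuous and satisfy (1.1). On $\{x:0<G(x)<1\}$, the possible limits of $P(M_n\le a_nx+b_n)$ over all stationary sequences are exactly*

$$H(x)=\mu\big((-\log G(x),\infty]\big),\qquad\mu\in\mathcal C.$$

*If $G(x)=\exp(-e^{-x})$, every such $H$ is continuously differentiable with $H'\le1/\log4$, and this bound is attained.*

Finally, $\mathcal C_1$ has a stochastically smallest member, which describes the largest possible maxima.

**Corollary 2.** *Let $c=1/\log4$. If $(X_n)$ is stationary with continuous marginal distribution $F$ and $n(1-F(u_n))\to\tau\in(0,\infty)$, then*

$$\limsup_{n\to\infty}P(M_n\le u_n)\ \ge\ \varphi(\tau):=\begin{cases}1-\tau,&\tau\le c,\\ \tau-2c+2c\log(2c/\tau),&c\le\tau\le2c,\\ 0,&\tau\ge2c.\end{cases}$$

*There is a mixing stationary sequence with marginal $F$ for which $P(M_n\le u_n)\to\varphi(\tau)$ for all $\tau$.*

In particular, $\varphi(1)=1-(1+\log\log2)/\log2=0.0860\ldots$ For identically distributed variables without stationarity, Lai and Robbins (1976) showed that the trivial bound $(1-\tau)_+$ is attained. The thresholds $1/\log4$ and $1/\log2$ are those found by de Bruijn and Erdős (1949) for the smallest and largest gaps of a sequence on a circle.

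## 3 Proofs

We extend $(X_n)$ to a two-sided stationary sequence. Asymptotically equivalent weights give the same limit points, so we take $d_n=\omega(\log n)/n$. By (1.4), $\omega(t-t^\rho)/\omega(t)$ is bounded away from $0$ for large $t$, and

$$\max_{n\le N}nd_n=O\Big(\frac{D_N}{(\log N)^\rho}\Big),\qquad\frac{D_{2N}}{D_N}\to1,\qquad\sup_{|v|\le t^{\rho/2}}\Big|\frac{\omega(t+v)}{\omega(t)}-1\Big|\to0. \tag{3.1}$$

We metrize weak convergence by $\operatorname{dist}(\mu,\mu')=\sum_j2^{-j}|\int\psi_j\,d(\mu-\mu')|$, where $(\psi_j)$ is dense among the continuous functions $[0,\infty]\to[0,1]$. This metric is jointly convex. The distance between two sequences of laws tends to $0$ if the difference of their distribution functions does so at every positive rational.

Four lemmas are needed. The first is deterministic. It replaces Lemma 1 of Peng et al. (2008), whose proof uses independence.

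**Lemma 1.** *Among any $n$ consecutive integers $x$, at most $k(k+2)$ satisfy $g_n(x)\ne g_n(x-1)$.*

**Proof.** Fix $j\le k$ and let $A(x)$ count the $i\in(x,x+n]$ with $X_i>u_{n,j}$. The $j$th condition in $g_n(x)$ is $A(x)<j$. If it holds at $x$ but not at $x-1$, then $X_x>u_{n,j}$. If this happened at $x_0<\dots<x_j$ among $n$ consecutive integers, then $A(x_0)\ge j$, a contradiction. So the condition switches on at most $j$ times and off at most $j+1$ times. Now sum over $j$. □

The second lemma shows that the representation (1.6) survives passage to the limit. We allow $l$ or $r$ to be infinite in $T_{l,r}$ and $Q_{l,r}$.

**Lemma 2.** (a) *Let $\lambda_j=\int Q_{l,r}\,d\nu_j$, with $\nu_j$ on $(0,\infty]^2$, be locally finite measures converging vaguely on $(0,\infty)$ to a finite measure $\lambda$. Then $\lambda=\int Q_{l,r}\,d\nu$ for some $\nu$ on $(0,\infty)^2$.*

(b) *The sets $\mathcal C$ and $\mathcal C_m$ are compact and convex, and $\sup_{\mu\in\mathcal C}\operatorname{dist}(\mu,\mathcal C_m)\to0$ as $m\to\infty$.*

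**Proof.** (a) By symmetry, assume $l\le r$. On $\Theta=\{(l,r):0\le l\le r\le\infty,\ r>0\}$ put

$$h_{l,r}=\frac{T_{l,r}}{l\wedge1}\quad(l>0),\qquad h_{0,r}=\mathbb I_{(0,r)},\qquad d\pi_j=(l\wedge1)\,d\nu_j .$$

We have $h_{l,r}(\tau)\le\tau\vee1$, and $h_{l,r}(\tau)$ is continuous in $(l,r)$ where $r\neq\tau$. It vanishes if $2r\le\tau$. Hence, for $f\in C_c(0,\infty)$, the function $(l,r)\mapsto\int fh_{l,r}\,d\tau/\tau$ is continuous with compact support in $\Theta$.

For $\tau<r$ we have $h_{l,r}(\tau)\ge\tau\wedge1$. Therefore $\pi_j(r\ge\varepsilon)\le2\varepsilon^{-1}\lambda_j([\varepsilon/2,\varepsilon])$ for $\varepsilon\le1$, which is bounded in $j$. A subsequence of $(\pi_j)$ thus converges vaguely to some $\pi$, and $\lambda$ has density $\tau^{-1}\int h_{l,r}(\tau)\,d\pi$.

If $l=0$ or $r=\infty$, then $\int h_{l,r}\,d\tau/\tau=\infty$. Since $\lambda$ is finite, $\pi$ gives no mass to such points. Take $d\nu=d\pi/(l\wedge1)$.

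(b) Convexity is clear, and $\mathcal C$ is closed by (a). The map $\mu\mapsto\mu([0,\tau])$ is continuous on $\mathcal C$, so $\mathcal C_m$ is closed.

Given $\mu\in\mathcal C$, restrict $\nu$ to $\{l\wedge r\ge\varepsilon\}$, where it is finite by (1.5). Move the lost mass to $\infty$, and replace the atom at $0$ by the multiple of $Q_{\varepsilon,\varepsilon}$ with the same mass. The resulting law lies in some $\mathcal C_m$ and tends to $\mu$ as $\varepsilon\downarrow0$. Uniformity follows from Dini's theorem. □

The third lemma realizes a given law exactly over a wide range of scales. For a point $(x,u)\in\mathbb R\times(0,\infty)$ we call $x$ its position and $u$ its mark.

**Lemma 3.** *Let $\mu\in\mathcal C$ with $\theta(\mu)<\infty$, and let $\varepsilon>0$. There is a point process $\xi$ on $\mathbb R\times(0,\infty)$, stationary in $x$ and with intensity $\theta(\mu)\,dx\,du$, such that*

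$$P\big(\xi\text{ has a point in }(0,n]\times(0,\tau/n]\big)=\mu([0,\tau])\qquad\text{whenever }\tau/n\ge\varepsilon. \tag{3.2}$$

**Proof.** First let $\mu=Q_{l,r}/\eta$, where $\eta=\eta(l,r)$. Put $p_0=l/(l+r)$ and $p_1=r/(l+r)$. Let $S_1,S_2,\dots$ be i.i.d., each obtained by choosing $e\in\{0,1\}$ with probability $p_e$ and taking the value $\log(1/p_e)$. Then $\mathbb ES_1=\eta/(l+r)$ and $\mathbb Ee^{S_1}=2$. Let $S_0$ be independent, with density $P(S_1>s)/\mathbb ES_1$ on $(0,\infty)$. The sums $S_0+\dots+S_j$, $j\ge0$, form a stationary renewal process, whose mean measure is $ds/\mathbb ES_1$ on $(0,\infty)$.

Put $v=\varepsilon e^{S_0}$. Tile $\mathbb R$ by intervals of length $(l+r)/v$, with a uniform random shift. Give their endpoints a common independent mark, uniform on $(0,\varepsilon)$. Split each tile in the ratio $l:r$, split both parts in the same ratio, and continue indefinitely. A point that splits an interval of length $z$ receives the mark $(l+r)/z$. This defines $\xi$.

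The subintervals of a tile are indexed by binary words $w$. If $p_w$ is the product of the corresponding $p_e$, the splitting point of subinterval $w$ has mark $u_w=v/p_w>\varepsilon$. There are $v/(l+r)=p_wu_w/(l+r)$ tiles per unit length. So for $\psi\ge0$, the expected sum of $\psi(u)$ over the splitting points in a unit interval is

$$\frac1{l+r}\sum_wp_w\mathbb E[u_w\psi(u_w)]=\frac1{(l+r)\mathbb ES_1}\int_0^\infty\varepsilon e^s\psi(\varepsilon e^s)\,ds=\frac1\eta\int_\varepsilon^\infty\psi(u)\,du .$$

The endpoints of the tiles have intensity $\mathbb Ev/(l+r)=\varepsilon(\mathbb Ee^{S_1}-1)/\eta=\varepsilon/\eta$. Hence $\xi$ has intensity $dx\,du/\eta$.

The nearest points with smaller marks than a splitting point $(x,u)$ are at $x-l/u$ and $x+r/u$. All other points between them have larger marks. So $(x,u)$ carries the least mark over $(0,n]$ exactly when

$$0<x\le n,\qquad x\le l/u,\qquad x>n-r/u.$$

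These $x$ form a set of measure $T_{l/u,r/u}(n)=T_{l,r}(nu)/u$. Consequently $n$ times the least mark, which is finite, has density $T_{l,r}(\tau)/(\eta\tau)$ on $(n\varepsilon,\infty)$. This gives (3.2).

For general $\mu$, choose $(l,r)$ according to $\eta\,d\nu$ and use the above process. With the remaining probability $\mu(\{\infty\})$, let $\xi$ be empty. The intensity constant is then $\int\eta^{-1}\eta\,d\nu=\theta(\mu)$. □

The last lemma joins such processes into one mixing sequence. Put $t_m=m\log^2(m+1)$, so that $t_{m+1}-t_m\sim\log^2m$. Define $m(n)$ by $t_{m(n)}\le\log n<t_{m(n)+1}$, with $m(1)=1$.

**Lemma 4.** *Let $\mu_m$ be random elements of $\mathcal C_m$ with $\operatorname{dist}(\mu_m,\mu_{m+1})\to0$ a.s. Suppose they are functions of independent finite-valued random variables, where each $\mu_m$ uses finitely many variables and each variable is used by finitely many $\mu_m$. Then, on an extended probability space, there is a mixing stationary sequence such that*

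$$\operatorname{dist}\big(\mathcal L(Y_n),\mathbb E\mu_{m(n)}\big)\to0,\qquad\operatorname{dist}\Big(\Lambda_N,\frac1{D_N}\sum_{n\le N}d_n\mu_{m(n)}\Big)\to0\quad a.s. \tag{3.3}$$

*for each choice of admissible weights. If $\mathbb E\theta(\mu_m)\le1$ for all $m$, the sequence can be given marginal distribution $F$.*

**Proof.** *Step 1: a stationary sequence.* Let $\sigma_m$ be uniform on $[t_m,t_{m+1}]$. For each possible value $\kappa$ of $\mu_m$, let $\xi_{m,\kappa}$ be the process of Lemma 3 for $\kappa$, with $\varepsilon=e^{-t_{m+2}}$. Take all these objects independent of each other and of $(\mu_m)$, and put $\xi_m=\xi_{m,\mu_m}$. *Layer $m$* consists of the points of $\xi_m$ with

$$\sigma_m\le\log(1/u)<\sigma_{m+1}.$$

The layers together have at most $\sum_m me^{-t_m}<\infty$ points per unit length on average. Let $V_i$ be their least mark over $(i-1,i]$, with $V_i=1$ if there is no such point. We prove (3.3) for $Y_n=n\min_{i\le n}V_i$.

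Fix $\tau>0$. Call $n$ *$m$-good* if

$$\sigma_m+3\log m\le\log n\le\sigma_{m+1}-3\log m,$$

and *bad* if it is $m$-good for no $m$. An $m$-good $n$ has $m(n)\in\{m,m+1\}$. Within $[t_m,t_{m+1}]$, the bad values of $\log n$ lie in at most three intervals of length $O(\log m)$, around $\sigma_{m-1},\sigma_m,\sigma_{m+1}$. By (3.1), the bad $n\le N$ have total weight $o(D_N)$. Also $P(n\text{ is bad})\to0$.

Now condition on $(\mu_m)$ and $(\sigma_m)$. Let $B_m$ be the event that over $(0,m^{-3}e^{\sigma_{m+1}}]$ there is a point of a layer $m'>m$, or a point of $\xi_m$ with mark at most $e^{-\sigma_{m+1}}$. Uniformly in the conditioning,

$$P(B_m)\le m^{-3}\Big(m+\sum_{m'>m}m'e^{\sigma_{m+1}-\sigma_{m'}}\Big)=O(m^{-2}).$$

So only finitely many $B_m$ occur.

Suppose that $n$ is $m$-good and $3\log m>|\log\tau|$. Then $\sigma_m<\log(n/\tau)<\sigma_{m+1}$. Outside $B_m$, the event $\{Y_n\le\tau\}$ therefore coincides with

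$$A_n=\{\xi_m\text{ has a point in }(0,n]\times(0,\tau/n]\}.$$

By (3.2), $A_n$ has conditional probability $\mu_m([0,\tau])$. This differs from $\mu_{m(n)}([0,\tau])$ by $o(1)$, since $\mu\mapsto\mu([0,\tau])$ is uniformly continuous on $\mathcal C$. The first relation in (3.3) follows.

The sums of $d_n\mathbb I_{A_n}$ over the $m$-good $n\le N$ are conditionally independent for different $m$. By (3.1), each has total weight $O(D_N(\log\log N)^2/(\log N)^\rho)$. By Hoeffding's inequality, their sum deviates from its conditional mean by more than $\delta D_N$ with probability at most

$$2\exp\big(-c_\delta(\log N)^\rho/(\log\log N)^2\big),\qquad c_\delta>0.$$

This is summable along $N=2^J$. Since $D_{2N}/D_N\to1$, the second relation in (3.3) follows.

*Step 2: mixing.* Enumerate the independent ingredients: the $\xi_{m,\kappa}$, the $\sigma_m$, and the variables defining the $\mu_m$. Regard each as a stationary process in $x$, the last two kinds being constant. The $j$th ingredient affects only layers $m\le m_j$, for some finite $m_j$.

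For this ingredient, cut $\mathbb R$ at the points of an independent Poisson process of rate $2^{-j}\exp(-t_{m_j+3})$. Use independent copies of the ingredient on the resulting intervals, keeping the original on the interval containing $0$. Define the layers as before, using at each position the values in force there. Their intensities do not change.

Each modified ingredient is stationary. It is mixing, because its restrictions to two bounded intervals are independent given that a Poisson point separates them. A countable product of mixing processes is mixing, so the new sequence $(V_i)$ is mixing.

By the Borel–Cantelli lemma, a.s. for all large $m$, layer $m$ is unchanged over $(0,\exp t_{m+3}]$. The event $\{Y_n\le\tau\}$ involves only layers with $t_{m+2}\ge\log(n/\tau)$. For large $n$, these layers have large $m$ and satisfy $n\le\exp t_{m+3}$. So a.s. only finitely many of the indicators $\mathbb I\{Y_n\le\tau\}$ change, and (3.3) persists.

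*Step 3: the marginal.* We put $X_i=F^{\leftarrow}(1-U_i)$ for suitable $U_i\in(0,1)$, so that $1-F(X_i)=U_i$. If no marginal is prescribed, $U_i=V_i\wedge\frac12$ will do.

Suppose $\mathbb E\theta(\mu_m)\le1$ for all $m$. The union of the layers then has intensity at most $dx\,du$, and all its marks are at most $e^{-t_1}<1$. Hence $V_1$ has a density $f\le1$ on $(0,1)$, and $P(V_1=1)>0$. So $w=(1-f)/P(V_1=1)$ is a bounded probability density on $(0,1)$.

Let $(W_i)$ be an independent stationary Markov chain with marginal density $w$, which moves as follows. From $y$ it stays put with probability $1-\sqrt y$. Otherwise it is redrawn from the density proportional to $\sqrt z\,w(z)$. This chain is reversible for $w$, regenerative and aperiodic, hence mixing. Moreover,

$$P\Big(\min_{i\le n}W_i\le y\Big)=O(y+ny^{3/2}).$$

Taking $y=n^{-3/4}$ and $n=2^J$, the Borel–Cantelli lemma gives $n\min_{i\le n}W_i\to\infty$ a.s.

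Put $U_i=V_i$ if $V_i<1$, and $U_i=W_i$ otherwise. Then $(U_i)$ is mixing and $U_i$ is uniform. Again, a.s. only finitely many of the indicators $\mathbb I\{Y_n\le\tau\}$ change. □

**Proof of Theorem 4.** Let $s_n\le Kn$ and $\varepsilon>0$. Choose an integer $L\ge1$ with $(2K+4k(k+2))2^{-L}\le\varepsilon$. Fix a sign and put $\Delta_n(x)=\pm(g_n(x+s_n)-g_n(x))$. Let $N=2^J-1$.

Freeze the sequence $(X_i)$, and let $x$ be uniform on $\{0,\dots,2^{J+L}-1\}$. Let $\mathcal F_m$ be generated by the dyadic blocks of length $2^m$, with $\mathcal F_m=\mathcal F_0$ for $m<0$. For $2^m\le n<2^{m+1}$, let $\Delta_n^*(x)$ be the maximum of $\Delta_n$ over the $\mathcal F_{m-L}$-block containing $x$.

On an $\mathcal F_{m+L}$-block, the mean of $\Delta_n$ is at most $s_n2^{-m-L}\le2K2^{-L}$, by telescoping. By Lemma 1, $\Delta_n$ changes value at most $2k(k+2)2^L$ times on this block. So $\Delta_n^*\ne\Delta_n$ on a fraction at most $2k(k+2)2^{-L}$ of it. Since $\Delta_n^*-\Delta_n\le2$,

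$$\mathbb E_x(\Delta_n^*\mid\mathcal F_{m+L})\le\varepsilon .$$

Let $Z_m=\sum d_n\Delta^*_n$ and $w_m=\sum d_n$, both sums being over $2^m\le n<2^{m+1}$. Then

$$\sum_{n\le N}d_n\Delta_n\le\varepsilon D_N+\sum_{m<J}\big(Z_m-\mathbb E_x(Z_m\mid\mathcal F_{m+L})\big).$$

The $m$th summand on the right is $\mathcal F_{m-L}$-measurable and bounded by $2w_m$. Within a residue class modulo $2L$, taken in decreasing order of $m$, the summands are martingale differences. Azuma's inequality and (3.1) give

$$P_x\Big(\sum_{n\le N}d_n\Delta_n(x)>2\varepsilon D_N\Big)\le2L\exp\Big(-\frac{\varepsilon^2D_N^2}{32L^2\sum_{m<J}w_m^2}\Big)\le2L\exp(-c'J^\rho),$$

where $c'>0$ does not depend on $J$ or on the frozen sequence.

Now integrate over $(X_i)$. By stationarity, the same bound holds for $P(\sum_{n\le N}d_n\Delta_n(0)>2\varepsilon D_N)$. The Borel–Cantelli lemma and $D_{2N}/D_N\to1$ finish the proof. □

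**Proof of Theorem 2.** Put $U_i=1-F(X_i)$ and $Y_{x,n}=n\min_{x<i\le x+n}U_i$, and let

$$\Lambda_N^s=\frac1{D_N}\sum_{n\le N}d_n\delta_{Y_{\lfloor sn\rfloor,n}},\qquad s\ge0 .$$

Apply Theorem 4 to $(-U_i)$ with $k=1$ and levels $-\tau/n$, for rational $\tau$. By Fubini's theorem, almost every path satisfies $\operatorname{dist}(\Lambda^s_N,\Lambda_N)\to0$ for Lebesgue almost every $s$. Fix such a path and a subsequence along which $\Lambda_N\to\mu$. All limits in $N$ below are along this subsequence. Thus

$$\Lambda_N^s\to\mu\quad\text{for almost every }s\ge0. \tag{3.4}$$

Let $I_{x,n}$ be the leftmost index in $(x,x+n]$ at which $U_i$ is least. Put

$$L_i=\inf\{j\ge1:U_{i-j}\le U_i\},\qquad R_i=\inf\{j\ge1:U_{i+j}<U_i\},$$

possibly infinite. Then $I_{x,n}=i$ exactly when $i-L_i\le x<i\le x+n<i+R_i$. Hence

$$\#\{x\in\mathbb Z:I_{x,n}=i\}=T_{L_i,R_i}(n). \tag{3.5}$$

For $K\ge1$ consider the finite sum

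$$\lambda_{N,K}=\frac1{KD_N}\sum_{i\ge1}\mathbb I\{1/N\le U_i\le K/i\}\,\omega\big(\log(1/U_i)\big)\,Q_{U_iL_i,\,U_iR_i}.$$

We claim that, for $0\le f\in C_c(0,\infty)$,

$$\limsup_N\Big|\int f\,d\lambda_{N,K}-\int f\,d\mu\Big|\le\frac1K\sup_y\,yf(y). \tag{3.6}$$

Given (3.6), a diagonal sequence of the $\lambda_{N,K}$ converges vaguely to the restriction of $\mu$ to $(0,\infty)$. Lemma 2(a) then gives $\mu\in\mathcal C$.

To prove (3.6), note that $T_{L_i,R_i}$ is linear between consecutive integers and vanishes at $0$. Therefore

$$\int f\,dQ_{U_iL_i,U_iR_i}=U_i\int_0^\infty f(tU_i)T_{L_i,R_i}(t)\frac{dt}t=U_i\sum_{n\ge1}\frac{T_{L_i,R_i}(n)}nf_n(nU_i),$$

where

$$f_n(y)=\int_{-1}^1(1-|v|)\frac{f(y(1+v/n))}{1+v/n}\,dv .$$

The $f_n$ are uniformly bounded and converge uniformly to $f$. Insert (3.5), and write $n^{-1}\sum_x$ as an integral over $s$ with $x=\lfloor sn\rfloor$. With $Y=Y_{\lfloor sn\rfloor,n}$ and $I=I_{\lfloor sn\rfloor,n}$, we obtain

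$$\int f\,d\lambda_{N,K}=\frac1{KD_N}\sum_{n\ge1}\frac1n\int_{\mathbb R}Yf_n(Y)\,\omega\Big(\log\frac nY\Big)\,\mathbb I\Big\{n\le NY,\ 1\le I\le\frac{Kn}Y\Big\}\,ds .$$

Only values $Y\in[1/C,C]$ contribute, where $C$ depends on $f$. Since $sn<I\le(s+1)n$, only $s\in(-1,KC)$ contribute. By (3.1), we may therefore replace $f_n$ by $f$, $\omega(\log(n/Y))$ by $\omega(\log n)$, and $n\le NY$ by $n\le N$, at a total cost of $o(1)$. Thus

$$\int f\,d\lambda_{N,K}=\frac1K\int_{-1}^{KC}\frac1{D_N}\sum_{n\le N}d_nYf(Y)\,\mathbb I\{1\le I\le Kn/Y\}\,ds+o(1).$$

The range $s<0$ contributes between $0$ and $\sup_y yf(y)/K$. For $s\ge0$, the indicator lies between $\mathbb I\{(s+1)Y<K\}$ and $\mathbb I\{sY\le K\}$. Apply (3.4), the portmanteau theorem and Fatou's lemma in both directions. The contribution of $s\ge0$ has upper limit at most

$$\frac1K\int\!\!\int_0^\infty yf(y)\,\mathbb I\{sy\le K\}\,ds\,\mu(dy)=\int f\,d\mu .$$

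In the same way, its lower limit is at least $\int f(y)(1-y/K)\,\mu(dy)$. This proves (3.6). □

**Proof of Theorem 1.** By Theorem 2, $\operatorname{dist}(\Lambda_N,\mathcal C)\to0$ a.s. Since $\mathcal C$ is convex,

$$\operatorname{dist}(\mathbb E\Lambda_N,\mathcal C)\le\mathbb E\operatorname{dist}(\Lambda_N,\mathcal C)\to0. \tag{3.7}$$

So every limit point of $\mathbb E\Lambda_N$ lies in $\mathcal C$. If the marginal is $F$, then $P(Y_n\le\tau)\le\tau$, and every limit point lies in $\mathcal C_1$. Each of (ii) and (iii) gives $\mathbb E\Lambda_N\to\mu$, and hence implies (i).

Given (i), let $\mu_m$ be a point of $\mathcal C_m$ nearest to $\mu$. Then $\mu_m\to\mu$ by Lemma 2(b), and $\mu_m=\mu$ if $\mu\in\mathcal C_1$. Lemma 4 gives (iv), with marginal $F$ in the latter case. Clearly (iv) implies (ii) and (iii). □

**Proof of Theorem 3.** By Theorem 4 with $s_n=1$, the variable $\operatorname{dist}(\mu',\mathcal K)=\liminf\operatorname{dist}(\mu',\Lambda_N)$ is a.s. shift invariant for each $\mu'$. Ergodicity makes $\mathcal K$ nonrandom. It is closed, and it lies in $\mathcal C$ by Theorem 2. It is connected because $\operatorname{dist}(\Lambda_N,\Lambda_{N+1})\to0$ in a compact space. The argument for (3.7), with $\overline{\operatorname{conv}}\,\mathcal K$ in place of $\mathcal C$, completes (2.1). Theorem 1 shows that marginal $F$ requires $\theta(\mu)\le1$.

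Conversely, assume (2.1). Then $\mu$ is the barycentre of a probability measure $\pi$ on $\mathcal K$. Partition $\mathcal K$ into finitely many Borel sets of diameter at most $1/j$. Independently for each $j$, choose one of these sets according to $\pi$, and let $\zeta'_j\in\mathcal C$ be the barycentre of $\pi$ conditioned on it. Thus $\mathbb E\zeta_j'=\mu$.

If $\theta(\mu)\le1$, put $\zeta_j=(1-1/j)\zeta'_j+\delta_\infty/j$. As $\theta$ is affine, $\mathbb E\theta(\zeta_j)\le1-1/j$. Otherwise let $\zeta_j$ be a point of $\mathcal C_j$ nearest to $\zeta_j'$. In both cases $\theta(\zeta_j)<\infty$, $\mathbb E\zeta_j\to\mu$, and $\operatorname{dist}(\zeta_j,\mathcal K)\to0$ uniformly.

By connectedness and Lemma 2(b), there are numbers $\varepsilon_j\to0$ with the following property. For each possible value of $(\zeta_j,\zeta_{j+1})$, there is a finite chain in $\mathcal C_j$ that

- starts within $\varepsilon_j$ of $\zeta_j$ and ends within $\varepsilon_j$ of $\zeta_{j+1}$;
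- has steps of size at most $\varepsilon_j$;
- is within Hausdorff distance $\varepsilon_j$ of $\mathcal K$.

By repeating terms, give all chains for the same $j$ a common length.

Let stage $j$ consist of $j(j+1)$ slots of this length, and choose one slot uniformly and independently. Stay at $\zeta_j$ before that slot, follow the chain during it, and stay at $\zeta_{j+1}$ afterwards. Concatenating the stages gives a sequence $(\kappa_i)$ with limit set $\mathcal K$, such that

$$\operatorname{dist}(\kappa_i,\kappa_{i+1})\to0,\qquad\mathbb E\kappa_i\to\mu .$$

If $\theta(\mu)\le1$, then in stage $j$

$$\mathbb E\theta(\kappa_i)\le1-\frac1{j+1}+\frac j{j(j+1)}=1.$$

Choose nonrandom integers $q_1<q_2<\cdots$ such that $\theta(\kappa_i)\le q_i$ and $D_{N_i}=o(D_{N_{i+1}})$, where $N_i=\lceil\exp t_{q_i}\rceil$. Put $\mu_m=\kappa_i$ for $q_i\le m<q_{i+1}$, and $\mu_m=\delta_\infty$ for $m<q_1$. For $N_i\le N<N_{i+1}$, the average $D_N^{-1}\sum_{n\le N}d_n\mu_{m(n)}$ is within $o(1)$ of a convex combination of $\kappa_{i-1}$ and $\kappa_i$, and hence of $\kappa_i$. Its limit set is therefore $\mathcal K$. Lemma 4 provides the required sequence. □

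**Proof of Corollary 1.** By (1.1), $n(1-F(a_nx+b_n))\to\tau:=-\log G(x)$. For $\varepsilon>0$ and large $n$,

$$\{Y_n>\tau+\varepsilon\}\subset\{M_n\le a_nx+b_n\}\subset\{Y_n>\tau-\varepsilon\}.$$

So the first statement follows from Theorem 1. In the Gumbel case $\tau=e^{-x}$, and (1.5) gives

$$H'(x)=\int T_{l,r}(\tau)\,d\nu\le\frac1{\log4}\int\eta\,d\nu\le\frac1{\log4}.$$

With $c=1/\log4$, equality holds for $\mu=Q_{c,c}$ at $\tau=c$. □

**Proof of Corollary 2.** Since $\eta(c,c)=1$, we have $Q_{c,c}\in\mathcal C_1$. Integration gives $Q_{c,c}((\tau,\infty))=\varphi(\tau)$, so attainment follows from Theorem 1.

Any limit point of $\mathbb E\Lambda_N$ lies in $\mathcal C_1$, as shown after (3.7). Since $\varphi$ is continuous, the lower bound follows once we prove that

$$\mu([0,\tau])\le Q_{c,c}((0,\tau])\qquad\text{for all }\mu\in\mathcal C_1 .$$

This is clear for $\tau\le c$ and for $\tau\ge2c$. For $c<\tau<2c$, put $\beta=\log_2(\tau/c)\in(0,1)$ and

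$$\Psi(l,r)=Q_{l,r}((0,\tau])-\beta\eta(l,r)=\int_0^l\!\!\int_0^r\frac{\mathbb I\{x+y\le\tau\}-\beta}{x+y}\,dy\,dx .$$

This function is continuous on $[0,\infty)^2$, zero on the axes, and $C^1$ in the interior. There, both partial derivatives are positive when $l+r\le\tau$. The derivative in either variable is negative when that variable is at least $\tau$. So $\Psi$ has a positive maximum, attained at a point with $l,r<\tau<l+r$. At this point,

$$\log\frac\tau l=\beta\log\frac{l+r}l,\qquad\log\frac\tau r=\beta\log\frac{l+r}r .$$

These equations force $l=r=2^{-\beta}\tau=c$. For $\mu\in\mathcal C_1$, both $\int d\nu$ and $\int\eta\,d\nu$ are at most $1$. Hence

$$\mu([0,\tau])=\int(\Psi+\beta\eta)\,d\nu\le\Psi(c,c)+\beta=Q_{c,c}((0,\tau]).\qquad\square$$
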